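# The Statistical Cost of Learning Linear Mixed Models Without the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance components of a high-dimensional linear mixed model (LMM) can be estimated efficiently from the $n\times n$ kernel matrix of its $p$ covariates. When this matrix is too large to store, existing methods either lose accuracy or read the data many times. We determine this trade-off exactly for random designs with $n$ proportional to $p$. For each number $R$ of passes over the covariates, we identify a matrix $\mathcal I_R$ that replaces the Fisher information. Every $R$-pass algorithm with $o(n^2)$ bits of memory, whatever its running time, is asymptotically no more informative than a Gaussian observation with covariance $(n\mathcal I_R)^{-1}$. A moment estimator with $O(n\log n)$ bits comes arbitrarily close to this bound. The gap between $\mathcal I_R$ and the full information is positive for every $R$, and we find its exact exponential rate. In particular, an efficient non-iterative estimator needs quadratic memory.

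## 1 Introduction

Linear mixed models are a standard tool for repeated measurements [LW82] and for estimating heritability in genome-wide association studies [Yan10]. When the effects of the covariates $X\in\mathbb R^{n\times p}$ have an isotropic Gaussian prior, the restricted likelihood (REML) depends on $X$ only through the kernel $K=XX^\top/p$. Tan, Roche, Zhou and Mukherjee [TRZM18] identified this matrix as the computational bottleneck. They computed it from a randomized sketch and replaced REML by a non-iterative moment fit. Their algorithm still stores an $n\times n$ matrix, and their guarantees compare the sketched estimate with the unsketched one.

At biobank scale the kernel is often not stored at all. Streaming versions of the Haseman–Elston estimator [HE72, Paz20] are fast but lose statistical efficiency, while matrix-free REML [Loh15] reads the covariates many times. How accurately can variance components be learned by an algorithm that neither stores the kernel nor iterates to convergence?

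Two kinds of lower bound bear on this question. The first applies to all algorithms with limited memory or communication [Raz16, SSV19, DKS19, BHÖ20, DH24, Ope26]. These results determine orders of magnitude, so they do not separate two $\sqrt n$-consistent estimators. The second kind gives exact constants for the error of the coefficient vector, but only within a restricted class, such as first-order methods [CMW20, MW22] or methods that retain posterior marginals [MKTZ17]. To our knowledge, no earlier result shows that a kernel-free estimator of variance components must lose any efficiency. The difficulty is one of scale. The algorithm may retain almost $n^2$ bits, whereas parameter values at distance $n^{-1/2}$ differ by only $O(1)$ in Kullback–Leibler divergence.

Our answer rests on two ideas. The first is to expand the score into quadratic forms indexed by ordered sequences of covariate blocks. The order determines whether a form can be evaluated in $R$ passes. Increasing sequences were used for estimation by Kong and Valiant [KV18], and the expansion is the free Poisson chaos (see [Ans00]). The second idea is that the part of the score left unexplained by these forms is asymptotically independent of the memory of *every* subquadratic-memory algorithm. The proof draws on pointer chasing [NW93] and on the use of second moments in gap-Hamming lower bounds [CR12].

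**Contribution.** We give a local asymptotic theory of variance component estimation under a memory constraint. It consists of a lower bound for all estimators and tests (Theorem 1), a matching algorithm (Theorem 3), and the rate at which further passes recover the lost information (Theorem 4). The covariates need not be Gaussian, and the random-effects covariance need not be block-diagonal. Table 1 specializes the results to heritability.

*Table 1: Fraction of the information on the heritability $\tau$ that is lost, to leading order as $\delta=\lim n/p\to0$ (§6).*

| Method | Passes | Bits | Fraction lost |
|---|---|---|---|
| REML from the stored kernel | $1$ | $O(n^2\log n)$ | $0$ |
| Moments $y^\top y$, $y^\top Ky$ [HE72, Dic14] | $1$ | $O(n\log n)$ | $4\delta\tau^2$ |
| This work, Algorithm 1 | $R$ | $O(n\log n)$ | $\frac{2R+1}{(R!)^2}(\delta\tau^2)^{2R}$ |
| This work, any algorithm | $R$ | $o(n^2)$ | at least $\frac{2R+1}{(R!)^2}(\delta\tau^2)^{2R}$ |

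**Notation.** For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Organization.** Section 2 states the model. Section 3 defines $\mathcal I_R$, and Section 4 gives the algorithm. Section 5 contains the theorems and their proofs. Section 6 works out the heritability model, and Section 7 concludes.

## 2 Linear Mixed Models

We consider the $\ell_2$-regularized LMM of [TRZM18], with zero intercept and an isotropic prior:
$$
y=X\beta+Z\gamma+e,\qquad \beta\sim\mathcal N(0,\tau I/p),\quad \gamma\sim\mathcal N(0,\Lambda),\quad e\sim\mathcal N(0,\sigma^2I).
$$
Here $X,\beta,\gamma,e$ are independent, and $\Lambda$ is linear in its unknown parameters. Thus
$$
V:=Z\Lambda Z^\top+\sigma^2I=\sum_{a=1}^k\theta_aG_a
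$$
for known symmetric matrices $G_a$, with $G_1=I$. Put $\theta_0=\tau$, $M_0=K$, and $M_a=G_a$ for $a\ge1$. Then
$$
y\mid X\sim\mathcal N(0,M),\qquad M=\tau K+V=\sum_{a=0}^k\theta_aM_a .
$$
The number $k$ is fixed, and we assume the following throughout.

- **(A1)** The entries of $X$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norm. Also $n/p\to\delta\in(0,\infty)$.
- **(A2)** The norms $\|G_a\|$ are bounded. The normalized trace $n^{-1}\operatorname{tr}$ of every product of the $G_a$ converges, and the limit of $(n^{-1}\operatorname{tr}G_aG_{a'})_{a,a'}$ is nonsingular.
- **(A3)** At the parameter $\theta$, we have $\tau>0$ and $\liminf_n\lambda_{\min}(V)>0$.

**Computational model.** An *$R$-pass algorithm with $S$ bits* reads the columns $x_1,\dots,x_p$ of $X$ in this order, $R$ times, and retains $S$ bits between consecutive columns. It has free access to $y$, to the $G_a$ and to a random seed. Its updates and its output are arbitrary measurable functions. A single pass can evaluate any linear sketch of $X$, or any batch of products with $X$, $X^\top$ or $K$, provided the result fits in memory.

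## 3 Quadratic Statistics for High-Dimensional LMMs

In this section we describe the quadratic forms in $y$ that can be computed directly in $R$ passes, and the information they carry.

### 3.1 Visible and hidden words

Fix a *resolution* $T$ that is a power of two. Block $t\in\{1,\dots,T\}$ consists of the $p_t$ columns $j$ with $(t-1)/T<j/p\le t/T$. Write $X_t$ for this block and $X_{-t}$ for the others, and let
$$
B_t=\frac1p\sum_{j\in\text{block }t}(x_jx_j^\top-I),\qquad\text{so that}\qquad K=I+\sum_tB_t .
$$
A *word* of length $\ell\ge0$ is a product
$$
W=D_0B_{t_1}D_1\cdots B_{t_\ell}D_\ell ,
$$
where the $t_i$ are distinct and each $D_i$ is a fixed polynomial in the $G_a$. Its *pattern* is $(t_1,\dots,t_\ell)$. A *descent* is an index $i$ with $t_i>t_{i+1}$, and $\operatorname{des}$ denotes the number of descents.

Divide the $R$ passes into steps $s=1,\dots,RT$, where step $s$ reads the block $t\equiv s\pmod T$. Applying the factors one at a time produces $W^\top y$ at step
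$$
\operatorname{time}(t_1,\dots,t_\ell)=T\operatorname{des}(t_1,\dots,t_\ell)+t_\ell,\qquad \operatorname{time}(\emptyset)=0 .
$$
This is the first step after $\operatorname{time}(t_1,\dots,t_{\ell-1})$ that reads block $t_\ell$.

Call position $i$ a *pivot* if both $(t_1,\dots,t_i)$ and $(t_\ell,t_{\ell-1},\dots,t_i)$ have at least $R$ descents. A pattern, or a word, is *hidden* if it has a pivot, and *visible* otherwise. The same definition applies to any sequence of distinct real numbers.

If $W$ is visible, then $y^\top Wy$ can be computed in $R$ passes. Indeed, cut the pattern after its longest prefix with fewer than $R$ descents. The next position is not a pivot, so the rest of the pattern, read backwards, also has fewer than $R$ descents. Hence $y^\top Wy$ is the inner product of two vectors that are ready by step $RT$.

For $R=1$, the visible patterns are those that first increase and then decrease. For example, $B_2B_1B_3$ is hidden.

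### 3.2 The information in $R$ passes

Let $\mathcal A$ be the algebra of real noncommutative polynomials in self-adjoint symbols $g_a$ and $b_t$, at all resolutions. We identify $g_1$ with $1$, and each $b_t$ with the sum of its two halves. Let $\mathcal D$ be the subalgebra generated by the $g_a$. For $f\in\mathcal A$, let $f_n$ be the matrix obtained by substituting $G_a$ and $B_t$. Define
$$
\varphi(f)=\lim_n n^{-1}\,\mathbb E\operatorname{tr}f_n,\qquad \langle f,f'\rangle=\varphi(f^*f').
$$
The limit exists by Lemma 1 below. Let $\mathcal H$ be the resulting Hilbert space, and let $\mathcal Q_R\subset\mathcal H$ be the closed span of the visible words.

Put $b=\sum_tb_t$, $m_0=1+b$, and $m_a=g_a$ for $a\ge1$. For $h\in\mathbb R^{k+1}$ put $m_h=\sum_ah_am_a$. The elements corresponding to $M$ and $V$ are $m=m_\theta$ and $v=m-\tau m_0$. Since $cI\preceq M\preceq CI$ with probability tending to one, the operator $\mathsf Tf=mfm$ on $\mathcal H$ is bounded, positive and invertible.

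**Definition.** The *$R$-pass information* is the matrix $\mathcal I_R=\mathcal I_R(\theta)$ given by
$$
h^\top\mathcal I_Rh=\max_{f\in\mathcal Q_R}\Big\{\langle f,m_h\rangle-\tfrac12\langle f,\mathsf Tf\rangle\Big\}. \tag{1}
$$

The $m_a$ belong to $\mathcal Q_1$ and are linearly independent, by (A2) and Lemma 3 below. Thus $\mathcal I_R$ is positive definite. Maximizing over all of $\mathcal H$ gives the usual Fisher information
$$
(\mathcal I_\infty)_{aa'}=\tfrac12\langle m_a,\mathsf T^{-1}m_{a'}\rangle=\lim_n\frac1{2n}\mathbb E\operatorname{tr}(M^{-1}M_aM^{-1}M_{a'}).
$$
Section 6 writes (1) in elementary terms when $V=\sigma^2I$.

## 4 Fast Computational Algorithms

The mean of $y^\top Wy$ is linear in $\theta$, so visible words can be combined by generalized least squares. The coefficients of this linear map need no access to $X$. Up to $O(1/n)$,
$$
\frac1n\mathbb E\operatorname{tr}(WM_a)=
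\begin{cases}
n^{-1}\operatorname{tr}(D_0\,\mathbb EM_a), & \ell=0,\\
p_{t_1}\operatorname{tr}(D_0)\operatorname{tr}(D_1)/(np^2), & \ell=1,\ a=0,\\
0,&\text{otherwise.}
\end{cases} \tag{2}
$$
The second case uses $\mathbb E[(x_j^\top D_0x_j)(x_j^\top D_1x_j)]=\operatorname{tr}D_0\operatorname{tr}D_1+O(n)$. In the third case, each term contains some centered block exactly once.

> **Algorithm 1: Variance components in $R$ passes.**
>
> **Require:** $y$, the $G_a$, and an accuracy parameter $N\ge1$.
>
> 1. List the visible words of resolution $2^N$ and length at most $N$ in which each $D_i$ is a product of at most $N$ matrices $G_a$. From their symmetrizations $(W+W^\top)/2$, select a basis $f^1,\dots,f^L$ of their span in $\mathcal H$.
> 2. Compute $q_l=y^\top f^l_ny/n$ as in §3.1. Each product $B_tu$ is accumulated from the terms $(x_j(x_j^\top u)-u)/p$.
> 3. Form $J_{la}$, the value of $n^{-1}\mathbb E\operatorname{tr}(f^l_nM_a)$ given by (2). Let $\tilde\theta=(J^\top J)^{-1}J^\top q$ and $\Sigma_{ll'}=2\langle f^l,m_{\tilde\theta}f^{l'}m_{\tilde\theta}\rangle$.
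> 4. **Return** $\hat\theta=(J^\top\Sigma^{-1}J)^{-1}J^\top\Sigma^{-1}q$.

The matrix $\Sigma$ is a quadratic polynomial in $\tilde\theta$. Its coefficients depend only on $\delta$ and the limits in (A2).

For fixed $N$ and $R$, the algorithm stores a bounded number of vectors. It uses $O(np)$ arithmetic operations and a bounded number of multiplications by the $G_a$. Rounding the accumulators to precision $n^{-4}$ and clipping them at $\pm n$ changes $nq$ by $o_P(1)$, so $O(n\log n)$ bits suffice. The constants grow rapidly with $N$, and we have not tried to optimize them.

## 5 Theoretical Guarantees

The main theorem says that nothing an algorithm can keep in $o(n^2)$ bits improves on the visible words.

**Theorem 1 (Limit of all streaming algorithms).** *Fix $R$ and $\theta$. Let $O_n$ be the output of an $R$-pass algorithm with $o(n^2)$ bits, taking values in a fixed compact metric space. Every subsequence has a further subsequence and a Markov kernel $\mathsf K$ with the following property. For every $h\in\mathbb R^{k+1}$, the law of $O_n$ under $\theta+h/\sqrt n$ converges weakly to the law obtained by applying $\mathsf K$ to one observation from $\mathcal N(h,\mathcal I_R^{-1})$.*

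*Consequently, for every estimator $\hat\theta_n$ computed by such an algorithm, every $\alpha\in\mathbb R^{k+1}$ and every continuous nondecreasing loss $\mathcal L\ge0$,*
$$
\lim_{C\to\infty}\liminf_n\sup_{\|\theta'-\theta\|\le C/\sqrt n}\mathbb E_{\theta'}\mathcal L\big(\sqrt n\,|\alpha^\top(\hat\theta_n-\theta')|\big)\ \ge\ \mathbb E\,\mathcal L\big(|\mathcal N(0,\alpha^\top\mathcal I_R^{-1}\alpha)|\big). \tag{3}
$$

The proof uses three lemmas. The first collects standard facts about random matrices.

**Lemma 1.** *Let $f\in\mathcal A$.*

1. *$\|f_n\|$ has bounded moments of every order, and $\|f_n\|\le C$ with probability tending to one.*
2. *The limit $\varphi(f)$ exists. At each resolution, $\mathcal D,b_1,\dots,b_T$ are freely independent. The first four moments of $b_t$ are $0$, $\delta/T$, $\delta^2/T$ and $\delta^3/T+2\delta^2/T^2$.*
3. *$\operatorname{Var}(\operatorname{tr}f_n)=O(\log n)$.*

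*Proof.* Part 1 follows from the sub-Gaussian tail bound for $\|X\|$.

For Gaussian entries, part 2 is the Marchenko–Pastur law together with the asymptotic freeness of orthogonally invariant matrices [Voi91, CŚ06]. In general, each $X_t$ is cut from a Wigner matrix of order $n+p$ by deterministic projections. The limiting joint moments of a Wigner matrix and bounded deterministic matrices do not depend on the entry distributions [AGZ10, Theorem 5.4.5].

For part 3, let $Y$ denote random variables with bounded moments. The gradient of $\operatorname{tr}f_n$ in $X$ is an $n\times p$ matrix of norm at most $Y/\sqrt p$, so its Frobenius norm is at most $CY$. Resampling $X_{ij}$ changes it by some amount $\Delta_{ij}$. The terms of order two or more in this rank-one change contribute at most $Y\Delta_{ij}^2/p$ to the trace. The Efron–Stein inequality therefore bounds the variance by $C\,\mathbb E[Y^2\max_{ij}\Delta_{ij}^2]+C=O(\log n)$. ∎

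**Lemma 2 ([Mar86]).** *Let $P$ be a product measure on $\mathbb R^d$ and $Q$ any probability measure. They have a coupling in which the expected number of differing coordinates is at most $\sqrt{d\,\mathrm{KL}(Q\|P)/2}$.*

**Lemma 3 (Word expansion).** *Map the word $d_0b_{t_1}d_1\cdots b_{t_\ell}d_\ell$ to the indicator of $\prod_i((t_i-1)/T,t_i/T]$ times $d_0\otimes\cdots\otimes d_\ell$. This map extends to an isometric isomorphism*
$$
\mathcal H\cong\bigoplus_{\ell\ge0}L^2([0,1]^\ell,\delta^\ell dt)\otimes\overline{\mathcal D}^{\,\otimes(\ell+1)} .
$$
*Under it, $\mathcal Q_R$ consists of the functions supported on visible sequences, and $\mathcal Q_R^\perp$ is the closed span of the hidden words. For a word $w=w'b_td$,*
$$
wb=w^++\delta\varphi(d)\,w'(b_t+1/T), \tag{4}
$$
*where $w^+$ is $w$ with an unrestricted coordinate and a tensor factor $1$ appended. For a word of length zero, $wb=w^+$.*

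*Proof.* Call a product *reduced* if its factors are centered and neighboring factors lie in different free subalgebras. Two reduced products are orthogonal unless they visit the same sequence of subalgebras. In that case their inner product is the product of the inner products of their factors [NS06, Lecture 5].

Split each $d_i$ into $\varphi(d_i)$ and its centered part. It follows that words with different patterns are orthogonal. Words with the same pattern have inner product $(\delta/T)^\ell\prod_i\langle d_i,d_i'\rangle$. So the map is an isometry. It is compatible with refining the resolution, and its range is dense.

To see that words span $\mathcal H$, it suffices to show that their closed span is stable under right multiplication by the generators. This is clear for $g_a$, and for $wb_t$ when $t$ does not occur in $w$. If $t$ occurs, split $b_t$ into $N$ finer blocks $b^{(1)},\dots,b^{(N)}$, both in $w$ and in the new factor. The terms with two different fine blocks are sums of words.

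Now consider the terms that contain the same $b^{(i)}$ twice, and center the $d$'s as before. The reduced products among them are orthogonal for different $i$ and have squared norm $O(N^{-2})$. Their sum thus tends to zero as $N\to\infty$. A product fails to be reduced only if $w=w'b_td$ and $d$ is replaced by $\varphi(d)$. These terms sum to $\varphi(d)\,w'\sum_i(b^{(i)})^2$.

By Lemma 1, the elements $(b^{(i)})^2-\delta b^{(i)}-\delta/(TN)$ are centered and free, with squared norm $\delta^2/(TN)^2$. Hence $\sum_i(b^{(i)})^2\to\delta(b_t+1/T)$. This proves stability, and summing over $t$ gives (4). The statements about $\mathcal Q_R$ follow because visibility depends only on relative order. ∎

For self-adjoint $r\in\mathcal A$, define
$$
H_n(r)=\frac1{2\sqrt n}\Big(y^\top M^{-1}r_nM^{-1}y-\operatorname{tr}(M^{-1}r_n)\Big).
$$
The normalized score for $\theta_a$ is $H_n(m_a)$. Also $H_n(mfm)$ is a centered version of $y^\top f_ny/(2\sqrt n)$.

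We will use the following elementary fact, proved by diagonalizing $A$. If $z$ is standard Gaussian, $\|A\|=O(1)$ and $\|a\|=O(\sqrt n)$, then $(z^\top Az-\operatorname{tr}A+a^\top z)/\sqrt n$ is asymptotically normal whenever its variance converges. Normalized traces involving $M^{-1}$ converge in probability, by Lemma 1 and polynomial approximation of $1/x$. Therefore
$$
H_n(r)\Rightarrow\mathcal N\big(0,\tfrac12\langle r,\mathsf T^{-1}r\rangle\big), \tag{5}
$$
and by linearity this holds jointly for several $r$.

The next theorem is the main step.

**Theorem 2 (Hidden words are independent of the memory).** *Let $f$ be a self-adjoint finite combination of visible words, and $r$ a self-adjoint finite combination of hidden words. Let $\psi_n$, with $|\psi_n|\le1$, be the output of an $R$-pass algorithm with $o(n^2)$ bits. Then, under $\theta$,*
$$
\mathbb E\big[\psi_ne^{\mathrm iH_n(mfm)}e^{\mathrm iH_n(r)}\big]-\mathbb E\big[\psi_ne^{\mathrm iH_n(mfm)}\big]\,\mathbb E\,e^{\mathrm iH_n(r)}\to0 .
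$$

*Proof.* Write all the words at one resolution $T$.

**Step 1: Making the blocks independent.** Choose $\sigma_0>0$ with $V\succeq2\sigma_0^2I$ for large $n$, and realize $y$ as
$$
y=\sum_t\eta_t+\sigma_0\xi+e',\qquad \eta_t=X_t\beta_t+e_t .
$$
Here $e_t\sim\mathcal N(0,\sigma_0^2I/T)$, $\xi\sim\mathcal N(0,I)$ and $e'\sim\mathcal N(0,V-2\sigma_0^2I)$ are independent of each other and of $(X,\beta)$. Let $\mathcal F_0$ be generated by the $\eta_t$, $\xi$, $e'$ and the seed.

Alongside the algorithm, take each word in $f$ and $r$ and apply its factors to $y$ and to $\xi$, starting from either end. Continue for as long as $R$ passes allow, rounding and clipping as in §4. The *message* of step $s$ consists of these vectors and the memory of the algorithm after that step. Let $\mathcal F_s$ be generated by $\mathcal F_0$ and the first $s$ messages, and put $\mathcal F=\mathcal F_{RT}$.

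Given $\mathcal F_0$, the blocks are independent. The message of step $s$ is a function of $\mathcal F_{s-1}$ and the block being read. So the blocks remain independent given $\mathcal F_s$, and the conditional law of $X_t$ changes only when $X_t$ is read.

The messages have $o(n^2)$ bits in total. The mutual information $I(X_t;\mathcal F_0)=I(X_t;\eta_t)$ is $O(n)$, by the capacity bound for the Gaussian channel with noise $e_t$. Hence $I(X_t;\mathcal F_s)=o(n^2)$.

**Step 2: A fresh copy of a block.** Fix $t$ and $s$. Let $s'\le s$ be the last step that read block $t$, with $s'=0$ if there is none. Apply Lemma 2 conditionally on $\mathcal F_{s'}$. This produces $\tilde X_t$ from $\mathcal F_{s'}$, $X_t$ and new randomness, such that:

- $\tilde X_t$ has the unconditional law of $X_t$ and is independent of $(\mathcal F_s,X_{-t})$;
- given $\mathcal F_{s'}$, the pair $(X_t,\tilde X_t)$ is independent of $X_{-t}$;
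- the expected number of entries in which $X_t$ and $\tilde X_t$ differ is $o(n^2)$.

The entries have bounded fourth moments, so Cauchy–Schwarz gives $\mathbb E\|X_t-\tilde X_t\|_F^2=o(n^2)$. Form $\tilde B_t$ from $\tilde X_t$, and put $E=B_t-\tilde B_t$. We have
$$
\|E\|_F\le p^{-1}(\|X_t\|+\|\tilde X_t\|)\,\|X_t-\tilde X_t\|_F ,
$$
and $\|E\|$ has bounded moments. Therefore
$$
\mathbb E\|E\|_F^2=o(n). \tag{6}
$$

**Step 3: Unfinished vectors are diffuse.** Call a random vector $u\in\mathbb R^n$ *diffuse* given a $\sigma$-field $\mathcal G$ if there is a $\tilde u$ with
$$
\mathbb E\|u-\tilde u\|^4=o(n^2),\qquad \mathbb E[(z^\top\tilde u)^4\mid\mathcal G]\le C\|z\|^4\quad\text{for all }z .
$$
By Jensen's inequality we may replace $\tilde u$ by $\mathbb E[\tilde u\mid\mathcal G,u]$. So we may assume that $\tilde u$ is a function of $(\mathcal G,u)$.

We claim that if the pattern of a word $W$ has time greater than $s$, then $W^\top\xi$ is diffuse given $\mathcal F_s$. We use induction on the length, the claim being vacuous for length zero. Write $W=W'B_tD$ and $u_0=W'^\top\xi$, and take $s'$ and $E$ from Step 2. We first show that $\|Eu_0\|=o_P(\sqrt n)$.

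If $s'=0$, the conditional law of $X_t$ depends only on $\eta_t$. The coupling can then be chosen so that $(E,W')$ is independent of $\xi$. This gives $\mathbb E\|Eu_0\|^2=\mathbb E\|EW'^\top\|_F^2=o(n)$.

If $s'\ge1$, the time of $W'$ cannot be less than $s'$, since the time of $W$ would then be at most $s'$. It cannot equal $s'$, since $W'$ does not contain block $t$. By induction, $u_0$ is diffuse given $\mathcal F_{s'}$. Moreover $u_0$ is conditionally independent of $E$. Thus $\mathbb E\|E\tilde u_0\|^2\le C\,\mathbb E\|E\|_F^2=o(n)$, while $\|E(u_0-\tilde u_0)\|=o_P(\sqrt n)$.

Now set $\tilde u=D^\top\tilde B_tu_0\,\mathbf 1\{\|u_0\|^2\le Cn\}$, with $C$ large enough that the indicator equals one with probability tending to one. Then $\|W^\top\xi-\tilde u\|/\sqrt n$ tends to zero in probability. It has bounded moments, so it also tends to zero in $L^4$.

Given $(\mathcal F_s,u_0)$, the variable $z^\top\tilde u$ is a sum of at most $p$ independent centered terms. Each has fourth moment at most $Cn^2\|z\|^4/p^4$. So the fourth moment of the sum is at most $C\|z\|^4$, which proves the claim.

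**Step 4: A pivot can be replaced by its fresh copy.** Suppose $W$ has a pivot at block $t$, and write $\xi^\top W\xi=u^\top B_tu'$. The vectors $u,u'$ are functions of $(\xi,X_{-t})$. Apply Step 2 with $s=RT$, so that $s'=(R-1)T+t$, and put $\mathcal G=\mathcal F_{s'}$. By the definition of a pivot, the patterns of $u$ and $u'$ both have time greater than $s'$. Both vectors are therefore diffuse given $\mathcal G$. We claim that
$$
\mathbb E(u^\top Eu')^2=o(n). \tag{7}
$$

Let $U=uu'^\top$. For every fixed matrix $Y$,
$$
\mathbb E\langle\tilde B_t,Y\rangle_F^2\le C\|Y\|_F^2/n. \tag{8}
$$
Unconditionally, each of $B_t$ and $\tilde B_t$ is independent of $U$. Hence $\langle B_t,U\rangle_F$ and $\langle\tilde B_t,U\rangle_F$ have the same second moment, which is $O(n)$. Expanding the square gives
$$
\mathbb E\langle E,U\rangle_F^2=-2\,\mathbb E\big[\langle\tilde B_t,U\rangle_F\langle E,U\rangle_F\big]. \tag{9}
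$$

Let $\Gamma$ be the conditional second-moment operator of $\tilde u\tilde u'^\top\in\mathbb R^{n\times n}$ given $\mathcal G$. With $(\tilde u_*,\tilde u'_*)$ a conditionally independent copy of $(\tilde u,\tilde u')$,
$$
\|\Gamma\|_F^2=\mathbb E\big[(\tilde u^\top\tilde u_*)^2(\tilde u'^\top\tilde u'_*)^2\mid\mathcal G\big]\le Cn^2 .
$$
For $A>0$, the eigenvalues of $\Gamma$ above $A$ thus sum to at most $Cn^2/A$. Let $\tilde U$ be the projection of $\tilde u\tilde u'^\top$ onto the other eigenspaces. Then $\mathbb E\|U-\tilde U\|_F^2\le Cn^2/A+o(n^2)$. By (8) and Cauchy–Schwarz, replacing $\langle\tilde B_t,U\rangle_F$ by $\langle\tilde B_t,\tilde U\rangle_F$ in (9) costs at most $Cn/\sqrt A+o(n)$.

Given $\mathcal G$, the pairs $(\tilde B_t,E)$ and $(\tilde U,U)$ are independent. Hence
$$
\mathbb E\big[\langle\tilde B_t,\tilde U\rangle_F\langle E,U\rangle_F\mid\mathcal G\big]=\big\langle\mathbb E[\tilde B_t\otimes E\mid\mathcal G],\ \mathbb E[\tilde U\otimes U\mid\mathcal G]\big\rangle_F .
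$$
If a random vector $Y$ satisfies $\mathbb E[YY^\top]\preceq\lambda I$, then $\|\mathbb E[Y\otimes Y']\|_F^2\le\lambda\,\mathbb E\|Y'\|^2$ for any $Y'$. This follows from Cauchy–Schwarz in each coordinate of $Y'$. So the two tensors above have expected squared norms at most $(C/n)\,\mathbb E\|E\|_F^2=o(1)$ and $CAn^2$, respectively. Their expected inner product is $o(n)$. Letting $n\to\infty$ and then $A\to\infty$ proves (7).

**Step 5: Removing the pivots one block at a time.** Assign each word of $r$ to the smallest block at which it has a pivot. This gives $\xi^\top r_n\xi/\sqrt n=\sum_tL_t$. By (7),
$$
L_t=n^{-1/2}\langle\tilde B_t,U_t\rangle_F+o_P(1),
$$
where $U_t$ is the symmetrization of a finite combination of matrices $uu'^\top$ as in Step 4.

Given $(\mathcal F,X_{-t})$, the main term is a sum of $p_t$ independent centered variables. Each has fourth moment $O_P(n^{-2})$, since $U_t$ has bounded rank and norm $O_P(n)$. The conditional variance of the sum is
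$$
\frac{p_t}{np^2}\Big(2\|U_t\|_F^2+O\Big(\sum_i(U_t)_{ii}^2\Big)\Big).
$$
Given $X$, the coordinates of $u$ and $u'$ are centered Gaussians whose variances have bounded moments. So the diagonal sum is $O_P(n)$. Also, $\|U_t\|_F^2/n^2$ is a polynomial in quantities of the form $\xi^\top f'_n\xi/n$ with $f'\in\mathcal A$, and these converge in probability to $\varphi(f')$. Lyapunov's theorem now shows that $\mathbb E[e^{\mathrm iL_t}\mid\mathcal F,X_{-t}]$ converges in probability to a constant.

Consider a word assigned to a block $t'>t$. Either it does not contain $t$, or it contains $t$ at a position that is not a pivot. In the second case, its partial product from one end, up to and including $B_t$, was computed in Step 1. In both cases, $L_{t'}$ is within $o_P(1)$ of a function of $(\mathcal F,X_{-t})$.

We may therefore condition on $(\mathcal F,X_{-t})$ for $t=1,\dots,T$ in turn, removing one factor $e^{\mathrm iL_t}$ each time. This gives a constant $c_1$ such that, for all $\mathcal F$-measurable $\Psi$ with $|\Psi|\le1$,
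$$
\mathbb E\big[\Psi\,e^{\mathrm i\xi^\top r_n\xi/\sqrt n}\big]=c_1\,\mathbb E\Psi+o(1). \tag{10}
$$

**Step 6: Returning from $\xi$ to $y$.** Given $(X,y)$, we have $\xi=\sigma_0M^{-1}y+\zeta$ with $\zeta\sim\mathcal N(0,I-\sigma_0^2M^{-1})$. Thus
$$
\frac{\xi^\top r_n\xi-\operatorname{tr}r_n}{\sqrt n}=2\sigma_0^2H_n(r)+\frac{2\sigma_0y^\top M^{-1}r_n\zeta+\zeta^\top r_n\zeta-\mathbb E[\zeta^\top r_n\zeta\mid X]}{\sqrt n}.
$$
The trace of $r_n$ has mean zero, so it is $o_P(\sqrt n)$ by Lemma 1. Given $(X,y)$, the last fraction is asymptotically normal, and its variance converges in probability to a constant. Its conditional characteristic function at $1$ thus tends to a constant $c_2>0$. If $\Psi$ is also a function of $X$, $y$ and the seed, then (10) yields
$$
\mathbb E\big[\Psi\,e^{2\mathrm i\sigma_0^2H_n(r)}\big]=(c_1/c_2)\,\mathbb E\Psi+o(1).
$$

By Lemma 1, $H_n(mfm)$ is within $o_P(1)$ of
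$$
\hat H=\frac{y^\top f_ny-\mathbb E\operatorname{tr}(f_nM)}{2\sqrt n},
$$
where $y^\top f_ny$ is evaluated from the rounded vectors of Step 1. Both $\Psi=\psi_ne^{\mathrm i\hat H}$ and $\Psi=1$ are admissible. Comparing these two choices, with $r/(2\sigma_0^2)$ in place of $r$, proves the theorem. ∎

*Proof of Theorem 1.* Let $f_a\in\mathcal Q_R$ be the maximizer in (1) when $h$ is the $a$-th coordinate vector. The first-order condition says that
$$
r_a:=m_a-\mathsf Tf_a\in\mathcal Q_R^\perp ,
$$
and it gives $\frac12\langle f_a,\mathsf Tf_{a'}\rangle=(\mathcal I_R)_{aa'}$. The adjoint is an isometry that preserves $\mathcal Q_R$ and commutes with $\mathsf T$, so $f_a$ and $r_a$ are self-adjoint. By Lemma 3, they are limits of self-adjoint finite combinations $f_a^{(j)}$ of visible words and $r_a^{(j)}$ of hidden words.

Under $\theta$, tightness gives a subsequence along which
$$
\Big(O_n,\ H_n(m_a),\ H_n(mf_a^{(j)}m),\ H_n(r_a^{(j)})\Big)_{a,j}\Rightarrow\big(O,\ \Delta_a,\ Q_a^{(j)},\ H_a^{(j)}\big)_{a,j}.
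$$
By (5), the last three families are jointly Gaussian. The vectors $Q^{(j)}$ and $H^{(j)}$ converge in $L^2$ to limits that satisfy
$$
\Delta=Q+H,\qquad \Delta\sim\mathcal N(0,\mathcal I_\infty),\qquad Q\sim\mathcal N(0,\mathcal I_R).
$$
Apply Theorem 2 to linear combinations of the $f_a^{(j)}$, linear combinations of the $r_a^{(j)}$, and continuous functions of $O_n$. It shows that $H^{(j)}$ is independent of $(O,Q^{(j)})$. Hence $H$ is independent of $(O,Q)$, and its covariance is $\mathcal I_\infty-\mathcal I_R$.

Put $z=M^{-1/2}y$ and $A=n^{-1/2}M^{-1/2}(\sum_ah_aM_a)M^{-1/2}$. The log-likelihood ratio of $\theta+h/\sqrt n$ to $\theta$ is
$$
\tfrac12z^\top\big(I-(I+A)^{-1}\big)z-\tfrac12\log\det(I+A)=\sum_ah_aH_n(m_a)-\tfrac12h^\top\mathcal I_\infty h+o_P(1).
$$
By Le Cam's third lemma [vdV98, Theorem 6.6], for every continuous $\psi$,
$$
\mathbb E_{\theta+h/\sqrt n}\,\psi(O_n)\to\mathbb E\big[\psi(O)e^{h^\top\Delta-h^\top\mathcal I_\infty h/2}\big]=\mathbb E\big[\psi(O)e^{h^\top Q-h^\top\mathcal I_Rh/2}\big].
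$$
Under the last weighting, $\mathcal I_R^{-1}Q\sim\mathcal N(h,\mathcal I_R^{-1})$, and the conditional law of $O$ given $Q$ does not depend on $h$. This conditional law is the kernel $\mathsf K$.

For (3), take $O_n=\sqrt n\,\alpha^\top(\hat\theta_n-\theta)\in[-\infty,\infty]$. Choose $n_j\to\infty$ so that the supremum in (3), with $C=j$ and $n=n_j$, exceeds the left side of (3) by at most $1/j$. Along a further subsequence, $\mathsf K$ is a randomized estimator of $\alpha^\top h$. By the portmanteau theorem, its risk at every $h$ is at most the left side of (3). The minimax risk in the Gaussian shift model is the right side [vdV98, Proposition 8.6]. ∎

Theorem 1 also bounds the local power of every streaming test. Its memory condition is sharp up to a logarithm, because $O(n^2\log n)$ bits suffice to accumulate $K$ in one pass. We next show that the bound is approached with nearly linear memory.

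**Theorem 3 (Accuracy of Algorithm 1).** *For every $N$ and $h$, under $\theta_n=\theta+h/\sqrt n$, the output of Algorithm 1 satisfies*
$$
\sqrt n(\hat\theta-\theta_n)\Rightarrow\mathcal N(0,\mathcal I_{R,N}^{-1}),
$$
*where $\mathcal I_{R,N}\uparrow\mathcal I_R$ as $N\to\infty$.*

*Proof.* By (2) and Lemma 1, $\mathbb E[q\mid X]=J\theta_n+o_P(n^{-1/2})$. The argument for (5) then gives $\sqrt n(q-J\theta_n)\Rightarrow\mathcal N(0,\Sigma_0)$, where $(\Sigma_0)_{ll'}=2\langle f^l,\mathsf Tf^{l'}\rangle$ is positive definite.

The matrix $J$ converges to $J_0=(\langle f^l,m_a\rangle)_{l,a}$. This matrix has full column rank, since the $m_a$ are linearly independent and lie in the span of the $f^l$. Thus $\tilde\theta\to\theta$ and $\Sigma\to\Sigma_0$ in probability. The stated limit follows, with $\mathcal I_{R,N}=J_0^\top\Sigma_0^{-1}J_0$.

The number $h^\top\mathcal I_{R,N}h$ is the maximum in (1) over the span of the $f^l$. These spans increase with $N$. Their union is dense in the self-adjoint part of $\mathcal Q_R$, which contains the maximizer. ∎

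To quantify the loss, let $\omega\in(0,\tau)$ be the solution of
$$
\omega/\tau+\delta\omega\,\varphi\big((v+\omega)^{-1}\big)=1, \tag{11}
$$
and put
$$
z=(v+\omega)^{-1},\qquad \rho=\delta\omega^2\varphi(z^2).
$$
The left side of (11) has a positive derivative in $\omega$, so $\omega$ is unique and smooth in $\theta$. Also $0<\rho\le\delta\omega\varphi(z)=1-\omega/\tau<1$.

**Theorem 4 (Information lost in $R$ passes).** *Let $\kappa>0$ solve $\rho(e^\kappa-1)=\kappa$. For every $h\ne0$ there are $c,C>0$ such that, for all $R\ge1$,*
$$
c\,e^{-2\kappa R}\le h^\top(\mathcal I_\infty-\mathcal I_R)h\le CR^2e^{-2\kappa R}.
$$

*Proof.* Let $\chi=\mathsf T^{-1}m_h=-\partial_h(m^{-1})$, where $\partial_h$ is the derivative in $\theta$ along $h$. Completing the square in (1) gives
$$
h^\top(\mathcal I_\infty-\mathcal I_R)h=\tfrac12\min_{f\in\mathcal Q_R}\langle\chi-f,\mathsf T(\chi-f)\rangle . \tag{12}
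$$
This is within constant factors of $\operatorname{dist}(\chi,\mathcal Q_R)^2$, which we now compute.

Let $e_\ell\in\mathcal H$ be the constant function $z^{\otimes(\ell+1)}$ at length $\ell$. Its squared norm is $\delta^\ell\varphi(z^2)^{\ell+1}$. By (4), we have $e_0b=e_1z^{-1}$ and
$$
e_\ell b=e_{\ell+1}z^{-1}+\delta\varphi(z)\,(e_\ell z^{-1}+e_{\ell-1}),\qquad \ell\ge1 .
$$
The series $\sum_\ell(-\omega)^\ell e_\ell$ converges because $\rho<1$. Multiply it on the right by $m=z^{-1}+(\tau-\omega)+\tau b$. By (11), all terms cancel except $e_0z^{-1}=1$. So the series equals $m^{-1}$.

Write $\partial_h\omega=\mu\omega$ and $\partial_hz=\lambda z+z^\perp$, with $z^\perp\perp z$. The component of $\chi$ at length $\ell$ is a constant function of squared norm $\rho^\ell P(\ell)$, where
$$
P(\ell)=\varphi(z^2)\big(\ell\mu+(\ell+1)\lambda\big)^2+(\ell+1)\|z^\perp\|^2 .
$$
Let $\pi_\ell$ be the probability that $\ell$ independent uniform variables form a visible sequence. Lemma 3 gives
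$$
\operatorname{dist}(\chi,\mathcal Q_R)^2=\sum_\ell\rho^\ell P(\ell)(1-\pi_\ell). \tag{13}
$$
Since $\chi\ne0$, the polynomial $P$ is not identically zero. Hence $c\le P(\ell)+P(\ell+1)\le C(\ell+1)^2$.

For independent uniform $t_1,t_2,\dots$ and $t_0=0$, the increments $U_i=(t_i-t_{i-1})\bmod1$ are independent and uniform. They satisfy $U_1+\dots+U_i=\operatorname{des}(t_1,\dots,t_i)+t_i$, as in [Sta77]. So the shortest prefix with $R$ descents has length
$$
\nu_R=\min\{i:U_1+\dots+U_i>R\}.
$$
A sequence of length $\ell$ is hidden exactly when this length and its analogue from the other end sum to at most $\ell+1$. Note that $\nu_{R-1}\le\nu_R-1$, and that a disjoint prefix and suffix are independent. With $\nu'_R$ an independent copy of $\nu_R$, we obtain
$$
\Pr(\nu_R+\nu_R'\le\ell)\le1-\pi_\ell\le\Pr(\nu_{R-1}+\nu'_R\le\ell).
$$
Thus (13) lies between
$$
c\,(\mathbb E\rho^{\nu_R})^2\qquad\text{and}\qquad C\,\mathbb E\big[(\nu_{R-1}+\nu'_R)^2\rho^{\nu_{R-1}+\nu'_R}\big].
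$$

Let $\tilde{\mathbb E}$ denote expectation when the $U_i$ have the probability density $\rho e^{\kappa u}$ on $[0,1]$. Then
$$
\mathbb E[\nu_R^j\rho^{\nu_R}]=\tilde{\mathbb E}\big[\nu_R^j\,e^{-\kappa(U_1+\dots+U_{\nu_R})}\big].
$$
The stopped sum lies in $(R,R+1]$, and $\tilde{\mathbb E}\nu_R^2=O((R+1)^2)$. Both bounds follow. ∎

In particular, $\mathcal I_R^{-1}\succ\mathcal I_\infty^{-1}$. With a bounded number of passes and subquadratic memory, no nonzero linear combination of the variance components can be estimated efficiently.

## 6 Heritability in Genome-Wide Association Studies

We now take $V=\sigma^2I$, so that the parameters are $(\tau,\sigma^2)$ and $\mathcal D=\mathbb R$.

**An elementary formula.** By Lemma 3, an element of $\mathcal H$ is a function $f$ on finite sequences $w$ from $[0,1]$. Put $F(w)=(-\delta)^{|w|}f(w)$. Then (1) becomes
$$
h^\top\mathcal I_Rh=\max_F\Big\{(h_0+h_1)F(\emptyset)-h_0\,\mathbb EF(t)-\tfrac12\mathcal E(F)\Big\}. \tag{14}
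$$
The maximum is over $F$ that vanish on hidden sequences, and
$$
\begin{aligned}
\mathcal E(F)={}&\tau^2\delta\,\mathbb E\big(F(\emptyset)-F(t)\big)^2+\sum_{\ell\ge0}\delta^{-\ell}\,\mathbb E\Big[\sigma^4F(w)^2+\sigma^2\tau\big(F(w)-F(sw)\big)^2\\
&+\sigma^2\tau\big(F(w)-F(wt)\big)^2+\tau^2\big(F(w)-F(sw)-F(wt)+F(swt)\big)^2\Big].
\end{aligned}
$$
Here $s$, $t$ and the $\ell$ letters of $w$ are independent and uniform.

To verify this, let $(\nabla_tf)(w)=f(w)+\delta f(wt)$. By (4), right multiplication by $m_0$ is $\int\nabla_t^*\nabla_t\,dt$. Left multiplication is its mirror image, and
$$
\nabla_t(m_0f)=m_0\nabla_tf+\delta\,(\nabla_tf)(\emptyset)\cdot1 .
$$
Hence
$$
\langle f,m_0fm_0\rangle=\int\Big(\langle\nabla_tf,m_0\nabla_tf\rangle+\delta\,(\nabla_tf)(\emptyset)^2\Big)dt .
$$
Expanding $\langle f,(\sigma^2+\tau m_0)f(\sigma^2+\tau m_0)\rangle$ now gives $\mathcal E(F)$.

**Corollary 1.**

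1. *Let $\sigma^2=1-\tau$ and $h=(1,-1)$, so that the heritability $\tau\in(0,1)$ varies while the total variance is fixed. As $\delta\to0$,*
$$
1-\frac{h^\top\mathcal I_Rh}{h^\top\mathcal I_\infty h}\sim\frac{2R+1}{(R!)^2}(\delta\tau^2)^{2R}.
$$
2. *Let $\delta=\tau=1$. The optimal asymptotic variance for $\sigma^2$ in $R$ passes satisfies $(\mathcal I_R^{-1})_{11}\ge c/R^3$ for all $\sigma$ and $R$, with an absolute constant $c$. With the kernel, $(\mathcal I_\infty^{-1})_{11}\sim4\sigma^3$ as $\sigma\to0$.*

*Proof.* For part 1, the Marchenko–Pastur law shows that $\mathsf T$ tends to the identity in norm as $\delta\to0$. Since $m_h=b$, we get $h^\top\mathcal I_\infty h\sim\delta/2$. From (11), $\rho\sim\delta\tau^2$ and $P(\ell)\to\ell^2/\tau^2$, with $P(\ell)\le C(\ell+1)^2$.

The shortest hidden sequences have length $2R+1$. They descend $R$ times and then ascend $R$ times, so
$$
1-\pi_{2R+1}=\binom{2R}{R}\Big/(2R+1)! .
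$$
This term dominates (13), and (12) gives the claim. If only $y^\top y$ and $y^\top Ky$ are used, the whole term $\ell=2$ is lost. That gives the value $4\delta\tau^2$ in Table 1.

For part 2, let $F$ be admissible in (14). Take independent uniform letters, and put $w_{ij}=(s_i,\dots,s_1,t_1,\dots,t_j)$. Let $i_*$ and $j_*$ be the first indices at which $w_{i0}$ and $w_{0j}$ are hidden. Extending a hidden sequence keeps it hidden, so $F$ vanishes at $w_{i_*0}$, $w_{0j_*}$ and $w_{i_*j_*}$. Telescoping gives
$$
F(\emptyset)=\sum_{i<i_*}\sum_{j<j_*}\big(F(w_{ij})-F(w_{i+1,j})-F(w_{i,j+1})+F(w_{i+1,j+1})\big).
$$
The mean square of the $(i,j)$ summand depends only on $i+j$. Call it $d_{i+j}^2$, and note that $\sum_\ell d_\ell^2\le\mathcal E(F)$. Two applications of Cauchy–Schwarz yield
$$
F(\emptyset)^2\le\Big(\sum_{i,j}\sqrt{\pi_i\pi_j}\,d_{i+j}\Big)^2\le\mathcal E(F)\sum_{i,j}(i+j+1)\pi_i\pi_j .
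$$
With $l=\lfloor\ell/2\rfloor$, we have $\pi_\ell\le2\Pr(\nu_R>l)\le2R^l/l!$. This is at most $2^{1-l}$ once $l\ge2eR$. The last sum is therefore $O(R^3)$. By (14), $(\mathcal I_R)_{11}=O(R^3)$, and $(\mathcal I_R^{-1})_{11}\ge1/(\mathcal I_R)_{11}$.

Finally, the Marchenko–Pastur law gives $\varphi(m^{-1})=\frac12(\sqrt{1+4/\sigma^2}-1)$. Hence $(\mathcal I_\infty)_{11}\sim1/(4\sigma^3)$, $(\mathcal I_\infty)_{01}=O(1/\sigma)$ and $(\mathcal I_\infty)_{00}\to1/2$. Inverting the $2\times2$ matrix completes the proof. ∎

The two parts describe opposite regimes. When $p$ is much larger than $n$, the best one-pass estimator reduces the loss of the usual moment estimator from $4\delta\tau^2$ to $3\delta^2\tau^4$. When $n\approx p$ and the noise is small, the efficiency of every subquadratic-memory algorithm is $O((R\sigma)^3)$. Retaining a constant fraction of the information then requires $\Omega(1/\sigma)$ passes, which is the order of the square root of the condition number of $M$.

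## 7 Conclusions

We have determined the asymptotic accuracy with which variance components can be learned in a given number of passes without storing the kernel. The answer is the same for all memory sizes from order $n\log n$ to $o(n^2)$, and it is strictly worse than the accuracy of REML. The analysis assumes covariates with independent entries, read column by column in a fixed order. Correlated covariates, other reading orders, and memory equal to a fixed fraction of $n^2$ are not covered.

## References

[AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.

[Ans00] M. Anshelevich. Free stochastic measures via noncrossing partitions. *Advances in Mathematics* 155, 2000.

[BHÖ20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21, 2020.

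[CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing* 41, 2012.

[CŚ06] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics* 264, 2006.

[DH24] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics* 52, 2024.

[Dic14] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika* 101, 2014.

[DKS19] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[HE72] J. Haseman, R. Elston. The investigation of linkage between a quantitative trait and a marker locus. *Behavior Genetics* 2, 1972.

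[KV18] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[Loh15] P.-R. Loh et al. Contrasting genetic architectures of schizophrenia and other complex diseases using fast variance-components analysis. *Nature Genetics* 47, 2015.

[LW82] N. Laird, J. Ware. Random-effects models for longitudinal data. *Biometrics* 38, 1982.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, 1986.

[MKTZ17] A. Manoel, F. Krzakala, E. Tramel, L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705, 2017.

[MW22] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

[NS06] A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability.* Cambridge University Press, 2006.

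[NW93] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22, 1993.

[Ope26] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.

[Paz20] A. Pazokitoroudi et al. Efficient variance components analysis across millions of genomes. *Nature Communications* 11, 2020.

[Raz16] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[SSV19] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[Sta77] R. Stanley. Eulerian partitions of a unit hypercube. In *Higher Combinatorics*, Reidel, 1977.

[TRZM18] Z. Tan, K. Roche, X. Zhou, S. Mukherjee. Scalable algorithms for learning high-dimensional linear mixed models. arXiv preprint, 2018.

[vdV98] A. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

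[Voi91] D. Voiculescu. Limit laws for random matrices and free products. *Inventiones Mathematicae* 104, 1991.

[Yan10] J. Yang et al. Common SNPs explain a large proportion of the heritability for human height. *Nature Genetics* 42, 2010.
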